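\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lad}{\mathcal{L}}

\title{Guaranteed Floors and Equal Sacrifice in Claims Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the division of an estate among agents whose claims it cannot cover, when there are at least three potential agents. We characterize all continuous rules that satisfy \emph{consistency} and \emph{composition down}, assuming neither equal treatment of equals nor strict monotonicity. These are the \emph{ladder rules}. A ladder rule honors a nested family of guaranteed floors. Between consecutive floors that differ for three or more agents, it equalizes sacrifices measured on personal scales. Where they differ for exactly two agents, it may use any compatible continuous two-agent rule satisfying composition down. We also characterize, without assuming continuity, all homogeneous rules that satisfy consistency and composition down. They sort the agents into priority classes, and each class of three or more uses a weighted power equal-sacrifice rule, weighted constrained equal awards, or a rule that cuts the smallest weighted claim first. This removes one of the four axioms from Moulin's (2000) classification. Dual results hold for composition up.
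\end{abstract}

\section{Introduction}

In a \emph{claims problem}, an estate has to be shared among agents who are jointly owed more than it contains. Two invariance requirements run through the literature on such problems. \emph{Consistency} says that an allocation needs no revision when some agents leave with their awards. \emph{Composition down} says that, when the estate shrinks, it does not matter whether the new division starts from the original claims or from the awards already announced.

The P--CEA rules of \citet{BEKM} satisfy both. They secure a baseline for each agent and share the rest in proportion to what remains of the claims. Their authors characterize them through axioms that name the baseline in advance. This raises a more basic question. Is the pattern of a floor followed by a sharing formula one design among many, or is it forced by the two invariance requirements?

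An answer is known for continuous rules that treat equal claims equally \citep{CMT}. Many of the situations that motivate floors fall outside that case. Countries with the same projected emissions have different populations, households with the same income have different needs, and creditors with the same claim have different seniority. We answer the question for all continuous rules. Floors and equal sacrifice are the only building blocks, except where just two agents share the marginal unit.

\subsection{Overview of Our Results}

Throughout, there are at least three potential agents. A \emph{floor} gives each agent a closed set of admissible amounts and rounds her claim down to that set. The set $[0,L]$ gives the usual guarantee $\min\{c_i,L\}$. A \emph{ladder} is a nested family of floors, and a \emph{step} is a pair of consecutive floors.

Theorem~\ref{th1} shows that a rule is continuous, consistent, and satisfies composition down if and only if it is a \emph{ladder rule}. Such a rule honors each floor of its ladder whenever the estate permits. On a step involving three or more agents, it equalizes sacrifices among those who are still above the lower floor. A step involving exactly two agents carries a continuous two-agent rule that satisfies composition down and honors both floors. This exception cannot be avoided. The floors need not be intervals, and we give the exact conditions that continuity places on their holes.

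Theorem~\ref{th2} replaces continuity by homogeneity. The rule then serves priority classes in a fixed order. In a class of three or more agents there are just three possibilities: equal sacrifice with weighted power utilities, weighted constrained equal awards, and a discontinuous rule that cuts the smallest weighted claim first. A class of two may use any homogeneous rule satisfying composition down.

By duality, both theorems have counterparts for composition up.

\subsection{Relevant Literature}

The model goes back to \citet{ONeill} and is surveyed by \citet{Thomson19}. Table~\ref{tab} lists the characterizations closest to ours.

\begin{table}[ht]
\centering
\caption{Characterizations based on consistency and composition down}
\label{tab}
\vspace{0.2cm}
\begin{tabular}{ll}
\toprule
\textbf{Result} & \textbf{Further axioms}\\
\midrule
\citet{Young88} & continuity, equal treatment, strictness conditions\\
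\citet{CMT} & continuity, equal treatment\\
\citet{Moulin00} & composition up, homogeneity\\
\citet{Schlegel} & composition up (continuity follows)\\
Theorem~\ref{th1} & continuity\\
Theorem~\ref{th2} & homogeneity\\
\bottomrule
\end{tabular}
\end{table}

\citet{Young88} obtains equal sacrifice with a common utility function. \citet{CMT} drop his strictness conditions and obtain the generalized equal-sacrifice rules, which apply equal sacrifice within common brackets. Theirs is the symmetric case of Theorem~\ref{th1}, and we owe to it the idea of alternating floors with equal sacrifice.

Without symmetry, several separate families have been characterized. They include the asymmetric equal-sacrifice rules \citep{Naumova,Stovall20} and the fixed-path, or monotone path, rules \citep{Moulin99,Martinez,Stovall14}. In our terms, the former have a single step and the latter need none. To our knowledge, the full class defined by continuity, consistency, and composition down has not been described before.

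Another strand imposes both composition axioms. \citet{Moulin00} treats the homogeneous case, and the priority classes and exceptional pairs of Theorem~\ref{th2} first appear in his work. \citet{Chambers06} studies the problem without homogeneity, and \citet{Schlegel} completes the classification. Those results do not cover the P--CEA rules (see Example~\ref{ex1}).

The parametric representation of \citet{Young87} requires symmetry, so our proofs take a different route. We extract the floors from the order in which agents are cut, and we construct utilities by counting small moves, with a third agent serving as a clock. The counting is in the spirit of H\"older's theorem and of the construction of Haar measure. The decomposition into steps is analogous to the ordinal sums of \citet{MS}.

\subsection{Structure of the Paper}

Section~2 sets out the model, defines the ladder rules, and verifies their properties. Section~3 proves the two characterizations. Section~4 gives their duals, and Section~5 concludes.

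\section{Model}

Let $\A$ be a finite or infinite set of at least three potential agents. A \emph{claims problem} consists of a finite nonempty set $N\subseteq\A$, claims $c\in\R_+^N$, and an estate $e\in[0,|c|]$, where $|c|=\sum_{i\in N}c_i$. A \emph{rule} $\varphi$ selects for each problem a vector $x=\varphi(c,e)$ with $0\le x\le c$ and $|x|=e$. We write $c_S$ for the restriction of $c$ to $S$, and $c_{ij}$ when $S=\{i,j\}$. For vectors, $x<y$ means $x\le y$ and $x\ne y$.

\medskip
\noindent\textbf{Consistency.} If $x=\varphi(c,e)$ and $\emptyset\ne S\subseteq N$, then $x_S=\varphi(c_S,|x_S|)$.

\noindent\textbf{Composition Down.} If $e'\le e$, then $\varphi(c,e')=\varphi(\varphi(c,e),e')$.

\noindent\textbf{Continuity.} For each $N$, $\varphi$ is continuous in $(c,e)$.

\noindent\textbf{Homogeneity.} $\varphi(sc,se)=s\varphi(c,e)$ for all $s>0$.
\medskip

The \emph{award path} of $c$ is $\Gamma(c)=\{\varphi(c,e):0\le e\le|c|\}$. The following facts are standard, and we often use them without comment.

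\begin{lemma}\label{paths}
Let $\varphi$ satisfy composition down.
\begin{itemize}
\item[(a)] The map $e\mapsto\varphi(c,e)$ is nondecreasing and continuous. If $x\in\Gamma(c)$, then $\Gamma(x)=\{y\in\Gamma(c):y\le x\}$.
\item[(b)] If $\varphi$ is consistent, $\Gamma(c)$ projects onto $\Gamma(c_S)$. Moreover, a vector $0\le x\le c$ lies on $\Gamma(c)$ if $x_{ij}\in\Gamma(c_{ij})$ for every pair.
\item[(c)] If $\varphi$ is continuous, the set $\{(x,c):x\in\Gamma(c)\}$ is closed.
\end{itemize}
\end{lemma}

\begin{proof}
For $e'\le e$, composition down gives $\varphi(c,e')\le\varphi(c,e)$, so these vectors are at $\ell^1$-distance $e-e'$. Part (a) follows. The total awarded to $S$ runs continuously from $0$ to $|c_S|$, which gives the first claim in (b). For the second, let $y=\varphi(c,|x|)$. If $y\ne x$, then $x_i<y_i$ and $x_j>y_j$ for some pair, although $\Gamma(c_{ij})$ is totally ordered. Part (c) holds because $x\in\Gamma(c)$ means $x=\varphi(c,|x|)$.
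\end{proof}

\subsection{Benchmark Rules}

Let each agent have a continuous, strictly increasing utility $u_i$ on $(0,\infty)$, with $u_i(0)=\lim_{x\downarrow0}u_i(x)\ge-\infty$. Her sacrifice is $u_i(c_i)-u_i(x_i)$, taken to be zero if $c_i=0$. The \emph{equal-sacrifice rule} makes all agents with positive awards bear the same sacrifice, and no agent a larger one.

Now fix positive weights $(w_i)$. The \emph{weighted power rule} with exponent $p\in\R$ is the equal-sacrifice rule with
\[
u_i(x)=w_ix^p/p\quad(p\neq0),\qquad u_i(x)=w_i\log x\quad(p=0).
\]
Equal weights and $p=0$ give the proportional rule, and $p=1$ gives weighted constrained equal losses. The \emph{weighted constrained equal awards (CEA) rule} awards $\min\{c_i,\lambda w_i\}$, with $\lambda$ chosen to exhaust the estate.

A \emph{weighted smallest-first rule} ranks the agents by $c_i/w_i$, smallest first, and refines this ranking by a fixed weak order on agents. It collects the deficit in that sequence, reducing each agent to zero before turning to the next. Agents who remain tied are cut together, in proportion to their weights.

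A \emph{priority composition} partitions $\A$ into linearly ordered classes, each with its own rule. A class receives nothing until all earlier classes are paid in full.

\subsection{The Family of Ladder Rules}

A \emph{floor} is a family $F=(F_i)_{i\in\A}$ of closed subsets of $\R_+$, each containing $0$. It turns claims $c$ into the baseline awards
\[
c_i^F=\max\big(F_i\cap[0,c_i]\big).
\]
A rule \emph{guarantees} $F$ if $\varphi(c,e)\ge c^F$ whenever $e\ge|c^F|$. Under composition down, this is equivalent to $c^F\in\Gamma(c)$ for all $c$. For $F_i=[0,L]$ it is the Sustainable Lower Bound axiom of \citet{BEKM}, imposed where the bound is affordable. Every rule guarantees the two \emph{trivial} floors $(\{0\})_{i\in\A}$ and $(\R_+)_{i\in\A}$.

A \emph{hole} of $F_i$ is a bounded component $(a,b)$ of $\R_+\setminus F_i$, and $b$ is its \emph{top}. The map $c_i\mapsto c_i^F$ is upper semicontinuous, and it is continuous except at tops of holes. Set operations on floors are performed agent by agent.

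\begin{definition}[Ladder]
A \emph{ladder} is a set $\Lad$ of floors that is totally ordered by inclusion, contains the trivial floors, and contains the intersection and the closure of the union of each of its nonempty subsets. It must also satisfy:
\begin{itemize}
\item[(L1)] In each floor of $\Lad$, at most one agent has holes.
\item[(L2)] If $F\subseteq G$ belong to $\Lad$ and $F_i$ contains the top of a hole of $G_i$, then $F_j=G_j$ for all $j\ne i$.
\end{itemize}
A \emph{step} is a pair $F\subsetneq G$ of floors of $\Lad$ with no floor of $\Lad$ strictly between them. Agent $i$ is \emph{active} in the step if $F_i\ne G_i$.
\end{definition}

We equip the steps of a ladder as follows.
\begin{itemize}
\item A step $(F,G)$ with three or more active agents carries \emph{sacrifice measures} $(\mu_i)_{i\in\A}$. Here $\mu_i$ is an atomless Borel measure on $\R_+\setminus F_i$, finite on compact subsets, whose support in that set is $G_i\setminus F_i$. We extend it by zero on $F_i$ and require:
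\begin{itemize}
\item[(L3)] If $b$ is the top of a hole of $F_i$, then $\mu_i[a,b]=\infty$ for all $a<b$.
\end{itemize}
\item A step $(F,G)$ with exactly two active agents carries a rule $\chi$ for that pair which is continuous, satisfies composition down, and guarantees $F$ and $G$. Its award paths are denoted by $\Gamma^\chi$.
\item A step with one active agent carries nothing.
\end{itemize}
On an interval that misses $F_i$, one may read $\mu_i[x_i,c_i]$ as a utility difference $u_i(c_i)-u_i(x_i)$. Conditions (L1)--(L3) are vacuous when there are no holes.

\begin{definition}[Ladder rule]
The \emph{ladder rule} of an equipped ladder selects the vector $0\le x\le c$ with $|x|=e$ such that:
\begin{itemize}
\item[(R1)] For every $F\in\Lad$, either $x\ge c^F$ or $x\le c^F$.
\item[(R2)] For every step $(F,G)$ with sacrifice measures and all $i,j\in N$,
\[
x_j>c_j^F\quad\Longrightarrow\quad\mu_i[x_i,c_i]\le\mu_j[x_j,c_j].
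\]
\item[(R3)] For every step $(F,G)$ with exactly two active agents $i,j$, both in $N$,
\[
c^F_{ij}<x_{ij}<c^G_{ij}\quad\Longrightarrow\quad x_{ij}\in\Gamma^\chi(c_{ij}).
\]
\end{itemize}
\end{definition}

\begin{example}\label{ex1}
Take the floors $([0,\lambda])_{i\in\A}$ for $0\le\lambda\le L$, together with $(\R_+)_{i\in\A}$. There is one step. With $d\mu_i=dx/(x-L)$ we obtain the P--CEA rule $\psi^L$, understood to be CEA when the baseline is unaffordable.

\citet{BEKM} list composition up (defined in Section~4) among the properties of $\psi^L$, but it fails for $L>0$. Let $L=25$ and $c=(50,100)$. An estate of $50$ yields $(25,25)$, and so does a further $50$ applied to the residual claims $(25,75)$. Yet $\psi^{25}(c,100)=(37.5,62.5)$. Rescaling gives a counterexample for every $L>0$.
\end{example}

\begin{example}
The ladder consisting of the two trivial floors gives the equal-sacrifice rules. A ladder with neither holes nor steps gives a fixed-path rule; the floors $([0,\lambda w_i])_{i\in\A}$, for instance, give weighted CEA.
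\end{example}

\begin{example}
For $\lambda>0$, let $F^\lambda_1=\{0\}\cup[1/\lambda,\infty)$ and $F^\lambda_j=[0,\lambda]$ for $j\ne1$. With the trivial floors, these form a ladder that has holes and no steps. As the estate grows, the agents $j\ne1$ receive $\min\{c_j,\lambda\}$ until $\lambda$ reaches $1/c_1$. Agent~1 is then paid until her claim is met, after which $\lambda$ rises again. Her seniority thus depends on the size of her claim.
\end{example}

\begin{proposition}\label{prop}
In every problem, exactly one award vector satisfies \textup{(R1)--(R3)}. The resulting rule is consistent, satisfies composition down, and is continuous.
\end{proposition}

\begin{proof}
Two observations will be useful. First, the condition attached to a step $(F,G)$ holds automatically if $x\le c^F$ or $x\ge c^G$; in the latter case every sacrifice in (R2) is zero. Second, if $G$ is the intersection of nested floors $H$, then $c^G=\inf_Hc^H$, because the sets are closed.

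\medskip\noindent\textit{Existence and uniqueness.}
Let $G$ be the intersection of all $H\in\Lad$ with $|c^H|\ge e$, so that $|c^G|\ge e$. If equality holds, $x=c^G$ is the only solution. Otherwise, (R1) amounts to $y\le x\le c^G$, where $y$ is the supremum of $c^H$ over the floors $H\subsetneq G$ of $\Lad$. Note that $|y|\le e$. Let $F$ be the closure of the union of these floors.

Suppose $F=G$. Then $y_i<c_i^G$ implies that $(y_i,c_i)$ is a hole of $G_i$. By (L1) this happens for at most one agent, so (R1) determines $x$. The step conditions hold by the first observation.

Suppose $F\ne G$. Then $(F,G)$ is a step, $c^F<x<c^G$, and only this step's condition matters. If the step has at most two active agents and only one is in $N$, then $x$ is determined and there is nothing to check. If it has exactly two, both in $N$, then (R3) selects one point, since $\Gamma^\chi(c_{ij})$ passes through $c^F_{ij}$ and $c^G_{ij}$.

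It remains to treat a step with sacrifice measures. Put $m_i=\mu_i[c_i^F,c_i]\in[0,\infty]$. The map $z\mapsto\mu_i[z,c_i]$ is continuous and nonincreasing from $[c_i^F,c_i^G]$ onto $[0,m_i]$. For $t\in[0,\infty]$, let $X_i(t)$ be the preimage of $t$ if $t\le m_i$, and $\{c_i^F\}$ otherwise. The correspondence $t\mapsto\sum_iX_i(t)$ has a compact graph and nonempty interval values. It contains $|c^G|$ at $t=0$ and $|c^F|$ at $t=\infty$, hence $e$ at some $t$. Every $x\in\prod_iX_i(t)$ satisfies (R2).

If $x\ne x'$ were two solutions, we could find $i,j$ with $x_i<x_i'$ and $x_j'<x_j$. By (R2),
\[
\mu_i[x_i,c_i]\le\mu_j[x_j,c_j]\le\mu_j[x'_j,c_j]\le\mu_i[x'_i,c_i]\le\mu_i[x_i,c_i],
\]
and the second term is finite. So $(x_i,x_i')$ and $(x_j',x_j)$ have measure zero. They miss $F_i$ and $F_j$ respectively, hence also $G_i$ and $G_j$. Since $x,x'\le c^G$, both agents have holes in $G$, contrary to (L1).

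\medskip\noindent\textit{Consistency.}
Conditions (R1)--(R3) are inherited by subgroups.

\medskip\noindent\textit{Composition down.}
Let $x$ satisfy the conditions for claims $c$, and let $y$ satisfy them for claims $x$. We show that $y$ satisfies them for claims $c$. For (R1), either $y\le x\le c^F$, or $x\ge c^F$ and then $x^F=c^F$. For (R2), $y_j>c_j^F$ gives $x_j\ge y_j>c_j^F=x_j^F$, and we add the two inequalities.

For (R3), restrict all vectors to the active pair and suppose $c^F<y<c^G$, so that $x^F=c^F$. If $x\ge c^G$, then $x^G=c^G$ and $y\in\Gamma^\chi(x)$, whence $y\in\Gamma^\chi(c^G)\subseteq\Gamma^\chi(c)$. Otherwise $x<c^G$ and $x\in\Gamma^\chi(c)$, and it suffices to show $y\in\Gamma^\chi(x)$. This is (R3) if $y<x^G$. If instead $x^G\le y\le x$, then (L1) and $x\le c^G$ imply that $x^G$ and $x$ differ in at most one coordinate. The segment joining them is then part of $\Gamma^\chi(x)$.

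\medskip\noindent\textit{Continuity.}
Let $c^n\to c$ and $x^n\to x$, where $x^n$ satisfies the conditions for $c^n$. By uniqueness and boundedness, it suffices to show that $x$ satisfies them for $c$.

For (R2), suppose $x_j>c_j^F$. Then $[x_j^n,c_j^n]$ misses $F_j$ for large $n$, and
\[
\mu_i[x_i,c_i]\le\liminf_n\mu_i[x_i^n,c_i^n]\le\lim_n\mu_j[x_j^n,c_j^n]=\mu_j[x_j,c_j]<\infty .
\]

For (R1), suppose $x_i<c_i^H$ and $x_j>c_j^H$ for some $H\in\Lad$. For large $n$ we have $x_j^n>(c^n)_j^H$, hence $x_i^n\ge(c^n)_i^H$. So rounding down to $H_i$ is discontinuous at $c_i$, and $c_i$ is the top of a hole of $H_i$. Consider the floors $H'\supseteq H$ of $\Lad$ for which $c_i$ is not the top of a hole of $H'_i$. For each of them $(c^n)_i^{H'}\to c_i>x_i$, so eventually $x_j^n\le(c^n)_j^{H'}$, and therefore $x_j\le c_j^{H'}$. Their intersection $G$ thus has $c_j^G\ge x_j$, and so $G_j\ne H_j$.

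For every floor $H''$ of $\Lad$ with $H\subseteq H''\subsetneq G$, the claim $c_i$ is the top of a hole of $H_i''$, so $H''_j=H_j$ by (L2). The closure $F$ of their union has $F_j=H_j$. Hence $(F,G)$ is a step, $j$ is active, and $x_j>c_j^F$. The claim $c_i$ is the top of a hole of $F_i$ but, by (L2), not of $G_i$. So $i$ is active too, and $x_i<c_i=c_i^F$. If the step has sacrifice measures, the last display contradicts (L3). Otherwise $x_i^n<(c^n)_i^G$ and $x_j^n>(c^n)_j^F$ for large $n$, so (R1) and (R3) give $x^n_{ij}\in\Gamma^\chi(c^n_{ij})$. In the limit $x_{ij}\in\Gamma^\chi(c_{ij})$, which is impossible because $x_{ij}$ is not comparable with $c^F_{ij}$.

For (R3), restrict to the active pair and suppose $c^F<x<c^G$. Then $x^n>(c^n)^F$ for large $n$. If $x^n<(c^n)^G$ infinitely often, continuity of $\chi$ gives $x\in\Gamma^\chi(c)$. Otherwise, a limit point $z$ of $(c^n)^G$ lies on $\Gamma^\chi(c)$ and satisfies $z\le x\le c^G$. By (L1), $z$ and $c^G$ differ in at most one coordinate, so again $x\in\Gamma^\chi(c)$.
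\end{proof}

\section{Axiomatic Characterizations}

Until the statement of Theorem~\ref{th1}, $\varphi$ is a consistent rule satisfying composition down. We picture an award path as being traversed downward from the claims, and ask who is cut first.

A \emph{state} is a pair $(i,x)$ of an agent and an amount $x\ge0$. It is \emph{in} a family of sets $D=(D_i)$ if $x\in D_i$. For $i\ne j$, we say that $(i,x)$ is \emph{cut before} $(j,y)$, written $(i,x)\succ(j,y)$, if $(x',y)\in\Gamma(x,y)$ for some $x'<x$. We write $s\succeq t$ if $t\succ s$ fails, and call $s$ and $t$ \emph{tied} if $s\succeq t$ and $t\succeq s$. \emph{Only states of different agents are ever compared.}

Given $c$, let $\tau_i$ be the smallest estate at which agent $i$ is paid in full. By Lemma~\ref{paths}(b), $(i,c_i)\succ(j,c_j)$ if and only if $\tau_i>\tau_j$. Hence $\succeq$ is a weak order on any set of states that belong to distinct agents. By Lemma~\ref{paths}(a), $\succ$ is also \emph{left-open}: if $(i,x)\succ t$, then $(i,x')\succ t$ for all $x'$ slightly below $x$.

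Transitivity may fail along sequences in which an agent appears twice. A \emph{strict circuit} is a sequence $s_0\succeq s_1\succeq\dots\succeq s_m=s_0$ in which at least one link is strict.

\begin{lemma}\label{circuit}
No strict circuit involves three or more agents.
\end{lemma}

\begin{proof}
Take a shortest counterexample. Read cyclically, it has consecutive states $a\succeq z\succeq b$ of three distinct agents, since otherwise it would alternate between two agents. Deleting $z$ leaves a strict circuit, which by minimality involves only the agents of $a$ and $b$. We can therefore apply transitivity repeatedly along $z\succeq b\succeq\dots\succeq a$, each time to three distinct agents. If one of these links is strict, we get $z\succ a$, contradicting $a\succeq z$. Otherwise the strict link is $a\succ z$, and we get $z\succeq a$, again a contradiction.
\end{proof}

The next lemma recognizes the guaranteed floors from the relation $\succ$.

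\begin{lemma}\label{floor}
Let $F$ be a floor.
\begin{itemize}
\item[(a)] $\varphi$ guarantees $F$ if and only if every state outside $F$ is cut before every state in $F$.
\item[(b)] If $\varphi$ is continuous, it suffices that every state outside $F$ be cut before every state in $D$, where each $D_i$ is a dense subset of $F_i$.
\item[(c)] If $\varphi$ is continuous and guarantees $F$, and $b$ is the top of a hole of $F_i$, then $(i,b)$ is cut before every state in $F$.
\end{itemize}
\end{lemma}

\begin{proof}
The ``only if'' part of (a) is immediate. For the converse, let $x\in F_i$ and let $y$ be a claim of agent $j$. Let $y^*$ be the least amount with $(x,y^*)\in\Gamma(x,y)$. Then $(j,y^*)$ is not cut before $(i,x)$, so $y^*\in F_j$. Thus $y^*\le y^F\le y$, and
\begin{equation}\label{eq1}
(x,y^F)\in\Gamma(x,y).
\end{equation}
Under the hypothesis of (b), this argument gives \eqref{eq1} for $x\in D_i$, and continuity extends it to $x\in F_i$.

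Now descend $\Gamma(c_{ij})$ until one coordinate first reaches its baseline, say at $(c_i^F,y)$ with $y\ge c_j^F$. Then $y^F=c_j^F$, so \eqref{eq1} gives $c^F_{ij}\in\Gamma(c_{ij})$. By Lemma~\ref{paths}(b), $c^F\in\Gamma(c)$.

For (c), let $(a,b)$ be the hole and $y\in F_j$. We have $(a,y)\in\Gamma(x,y)$ for $a<x<b$. Let $x\uparrow b$.
\end{proof}

The following lemma is the core of both theorems. It shows that ties among three or more agents must be resolved by equal sacrifice.

\begin{lemma}\label{measure}
Let $\varphi$ guarantee $F$, and let sets $K_i\subseteq\R_+\setminus F_i$ satisfy:
\begin{itemize}
\item[(i)] $K_i\ne\emptyset$ for at least three agents, and each point of $K_i$ is the limit of a strictly increasing sequence in $K_i$;
\item[(ii)] the states in $K$ are tied, and every state outside $F\cup K$ is cut before every state in $K$.
\end{itemize}
Suppose that either $\varphi$ is continuous, or $\varphi$ is homogeneous and $K_i=(0,\infty)$ for all $i$. Then there are atomless measures $\mu_i$ on $\R_+\setminus F_i$, finite on compact subsets and with support the closure of $K_i$ in that set, such that the implication in \textup{(R2)} holds whenever $x\in\Gamma(c)$.
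\end{lemma}

\begin{proof}
\textit{Step 1: Clocks.}
Fix three agents, labeled $1,2,3$, and $q\in K_1\times K_2\times K_3$. Choose $t_n\in K_3$ strictly increasing to $q_3$, and let $z^n$ be the lowest point of $\Gamma(q)$ with third coordinate $t_n$. Since the states of $q$ are tied, no other point of $\Gamma(q)$ shares a coordinate with $q$. Hence $z^n_k<q_k$ for $k=1,2,3$, and $z^n\uparrow q$. Discarding initial terms, we may assume that $[z_k^n,q_k]$ misses $F_k$. By the choice of $z^n$, neither $(1,z_1^n)$ nor $(2,z_2^n)$ is cut before $(3,t_n)$. By (ii), the three states of $z^n$ are in $K$, and so they are tied.

For any agent $i$ and $b\ge0$, choose $k\in\{1,2,3\}\setminus\{i\}$ and put
\[
T_{i,n}(b)=\min\{a:(a,z_k^n)\in\Gamma(b,q_k)\}.
\]
This does not depend on $k$. Indeed, let $l$ be another choice. Because of the tie, $(z_k^n,z_l^n)$ is the lowest point of $\Gamma(q_k,q_l)$ with $k$-coordinate $z_k^n$, and also the lowest with $l$-coordinate $z_l^n$. Both definitions therefore pick out the same point of $\Gamma(b,q_k,q_l)$.

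\medskip\noindent\textit{Step 2: Properties of the clocks.}
Writing $T_i$ for $T_{i,n}$ and $T_i^m$ for its $m$th iterate, we claim:
\begin{itemize}
\item[(T1)] $(T_i(b),T_j(b'))\in\Gamma(b,b')$ for $i\ne j$.
\item[(T2)] $T_i(b)<b$ if $b\notin F_i$. Also, $T_{i,n}(b)\to b$ as $n\to\infty$ if $b\in K_i$.
\item[(T3)] $T_i$ is nondecreasing.
\item[(T4)] If $[a,b]$ misses $F_i$, then $T_i^m(b)<a$ for some $m$.
\end{itemize}

For (T1), take $k\in\{1,2,3\}\setminus\{i,j\}$ and project the lowest point of $\Gamma(b,b',q_k)$ with $k$-coordinate $z_k^n$.

For (T2), $T_i(b)=b$ would give $(k,q_k)\succ(i,b)$, contrary to (ii). The limit $a$ of $T_{i,n}(b)$ satisfies $(a,q_k)\in\Gamma(b,q_k)$, so $a=b$ when $(i,b)$ and $(k,q_k)$ are tied.

For (T3), suppose $b'<b$ and $a'=T_i(b')>a=T_i(b)$. The difference $\varphi_k((b',q_k),e)-\varphi_k((b,q_k),e)$ is nonpositive at $e=a'+z_k^n$ and nonnegative at $e=b'+q_k$. So the two paths meet at some estate $e\ge a'+z_k^n$, and they coincide below it. Then $(a,z_k^n)\in\Gamma(b',q_k)$, contradicting the definition of $a'$.

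If (T4) fails, $T_i^m(b)$ decreases strictly to some $v\in[a,b]$. When $\varphi$ is continuous, we pass to the limit in $(T_i^{m+1}(b),z_k^n)\in\Gamma(T_i^m(b),q_k)$ and obtain $(k,q_k)\succ(i,v)$, contrary to (ii).

In the homogeneous case, call $r>0$ a \emph{barrier} if $T_i(x)>r$ for all $x>r$. By (T3), $v$ is a barrier. Fix $s>0$. By (T1) and homogeneity, $\big(sT_i(x/s),\,sT_k(q_k/s)\big)\in\Gamma(x,q_k)$ for every $x$, and the second coordinate does not depend on $x$. If it is at least $z_k^n$, then $sT_i(x/s)\ge T_i(x)$ for all $x$, so $v/s$ is a barrier. Otherwise $sT_i(x/s)\le T_i(x)$ for all $x$, so $sv$ is a barrier. Thus there are uncountably many barriers $r$. But the corresponding intervals $(T_i(r),r)$ are nonempty and pairwise disjoint, which is impossible.

\medskip\noindent\textit{Step 3: Counting.}
In this step, every interval of agent $i$ is assumed to miss $F_i$. Let
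\[
\nu_{i,n}(a,b)=\max\{m\ge0:T_{i,n}^m(b)\ge a\},
\]
which is finite by (T4). For $a\le d\le b$, (T3) gives
\begin{equation}\label{eq2}
0\le\nu_{i,n}(a,b)-\nu_{i,n}(a,d)-\nu_{i,n}(d,b)\le1 .
\end{equation}
Call an interval $[a,b]$ of $i$ and an interval $[a',b']$ of $j\ne i$ \emph{matched} if $(a,a')\in\Gamma(b,b')$. Their counts then differ by at most one. To see this, let $m=\nu_{j,n}(a',b')+1$. By (T1), $(T_i^m(b),T_j^m(b'))$ lies on $\Gamma(b,b')$, and it lies below $(a,a')$ because $T_j^m(b')<a'$. Hence $T_i^{m+1}(b)\le T_i(a)<a$, so $\nu_{i,n}(a,b)\le m$.

Let $M_n=\nu_{1,n}(z_1^1,q_1)$. By (i), $[z_1^1,q_1]$ contains arbitrarily many nonoverlapping nondegenerate intervals with endpoints in $K_1$. By (T2), each has a positive count for large $n$, so $M_n\to\infty$. Along a fixed free ultrafilter on the positive integers, define
\[
\ell_i(a,b)=\lim_n\ \nu_{i,n}(a,b)/M_n\in[0,\infty].
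\]
Then $\ell_i$ is additive by \eqref{eq2}, and matched intervals have the same value. In particular, $\varepsilon_n=\ell_k(z_k^n,q_k)$ is the same for $k=1,2,3$, and $\varepsilon_n\le\varepsilon_1=1$.

An interval $[T_{i,n}(b),b]$ is matched with $[z_k^n,q_k]$. An interval $[a,b]$ with $a>T_{i,n}(b)$ is matched with a subinterval of $[z_k^n,q_k]$. Cutting any interval at the iterates of its upper endpoint, we obtain
\begin{equation}\label{eq3}
\nu_{i,n}(a,b)\,\varepsilon_n\le\ell_i(a,b)\le\big(\nu_{i,n}(a,b)+1\big)\varepsilon_n .
\end{equation}
With $n=1$, this shows that $\ell_i$ is finite. Applied to $[z_1^1,q_1]$, it shows that $\varepsilon_n>0$ and $\varepsilon_n\to0$.

On each component of $\R_+\setminus F_i$ we may now write $\ell_i(a,b)=u_i(b)-u_i(a)$ with $u_i$ nondecreasing. The same cutting shows that $u_i([a,b])$ is $\varepsilon_n$-dense in $[u_i(a),u_i(b)]$ for all $n$. So $u_i$ is continuous and defines an atomless measure $\mu_i$.

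If $b\in K_i$ and $a<b$, then (T2) and \eqref{eq3} give $\mu_i[a,b]>0$. Suppose instead that $[a,b]$ misses $K_i$. By (ii), the least $a'$ with $(a',q_k)\in\Gamma(b,q_k)$ belongs to $F_i\cup K_i$. Hence $T_{i,n}(b)\le a'<a$ for all $n$, and $\mu_i[a,b]=0$. This identifies the support.

\medskip\noindent\textit{Step 4: Equal sacrifice.}
Let $x\in\Gamma(c)$ and $x_j>c_j^F$, so that $x\ge c^F$. Take $i\ne j$ with $x_i<c_i$. For $a\in(x_i,c_i]$, choose $y\in\Gamma(c)$ with $y_i=a$. Then $y\ge x$, so $[a,c_i]$ and $[y_j,c_j]$ miss $F_i$ and $F_j$ and are matched. Thus $\mu_i[a,c_i]=\mu_j[y_j,c_j]\le\mu_j[x_j,c_j]$. Let $a\downarrow x_i$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th1}
Let there be at least three potential agents. A rule satisfies continuity, consistency, and composition down if and only if it is a ladder rule.
\end{theorem}

\begin{proof}
Ladder rules satisfy the axioms by Proposition~\ref{prop}. Conversely, let $\varphi$ satisfy them.

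\medskip\noindent\textit{Step 1: The ladder.}
By Zorn's lemma, choose a maximal chain $\Lad$ of floors guaranteed by $\varphi$. It contains the trivial floors. The intersection of a subfamily is guaranteed because award paths are closed. The closure of its union is guaranteed by Lemma~\ref{floor}(b), with $D$ the union. Both are comparable with every member of $\Lad$, so both belong to $\Lad$.

If two agents had holes in the same floor, Lemma~\ref{floor}(c) would make each of two tops be cut before the other. This proves (L1). For (L2), suppose $b\in F_i$ is the top of a hole of $G_i$, and $y\in G_j\setminus F_j$ for some $j\neq i$. Then $(i,b)\succ(j,y)$ by Lemma~\ref{floor}(c) and $(j,y)\succ(i,b)$ by Lemma~\ref{floor}(a), a contradiction.

Thus $\Lad$ is a ladder, and $\varphi$ satisfies (R1). We equip each step having two active agents with the restriction of $\varphi$ to that pair, so (R3) holds. For the rest of the proof, fix a step $(F,G)$ with at least three active agents. Let $K_i$ consist of the points of $G_i\setminus F_i$ that are not tops of holes of $G_i$.

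\medskip\noindent\textit{Step 2: $K_i$ is dense in $G_i\setminus F_i$.}
An isolated point of $G_i\setminus F_i$ would be the top of a hole of $G_i$. By Lemma~\ref{floor}(a) and (c), deleting it from $G$ would leave a guaranteed floor. That floor would differ from $F$ because another agent is active, contradicting maximality. So there are no isolated points, and every neighborhood of a point of $G_i\setminus F_i$ contains uncountably many points of this set. Since there are only countably many holes, $K_i$ is dense in it.

Condition (i) of Lemma~\ref{measure} follows. A state outside $F\cup K$ is outside $G$ or is the top of a hole of $G$, so by Lemma~\ref{floor} it is cut before every state in $K$.

\medskip\noindent\textit{Step 3: The states in $K$ are tied.}
For a state $t$ in $K$, let $W(t)$ consist of $t$ and all states $s$ that can be reached by a sequence $t\succeq\dots\succeq s$ within $K$. Every state in $K\setminus W(t)$ is cut before every state in $W(t)$. Together with Step~2 and the fact that $F$ is guaranteed, this lets us apply Lemma~\ref{floor}(b) to $D=F\cup W(t)$. The closure of $D$ is thus a guaranteed floor. It strictly contains $F$ and is contained in $G$, so it equals $G$. Consequently, every state in $K$ is a limit from the left of states in $W(t)$.

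We claim that if $s\succ t$ in $K$, then $t\succ z$ for every state $z$ in $K$ of a third agent. By left-openness, the agent of $s$ has a state $s'\in W(t)$ with $s'\succ t$. Suppose $z\succeq t$. Then the agent of $z$ has a state $z'\in W(t)$ with $z'\succeq t$: take $z'=z$ if $z$ and $t$ are tied, and use left-openness otherwise. Now
\[
t\succeq\dots\succeq s'\succ t\succeq\dots\succeq z'\succeq t
\]
is a strict circuit involving three agents. This contradicts Lemma~\ref{circuit} and proves the claim.

If $s\succ t$ in $K$, choose a state $z$ in $K$ of a third active agent. Two applications of the claim give $s\succ t\succ z\succ s$, which is impossible.

\medskip\noindent\textit{Step 4: The sacrifice measures.}
Lemma~\ref{measure} now provides measures with supports $G_i\setminus F_i$ for which $\varphi$ satisfies (R2). It remains to verify (L3). Let $(a,b)$ be a hole of $F_i$. Choose an active agent $j\ne i$ and an interval $[y',y]$ missing $F_j$ with $\delta=\mu_j[y',y]>0$. For $b_n$ strictly increasing to $b$, choose $x_n$ with $(x_n,y')\in\Gamma(b_n,y)$.

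Every limit point $(x,y')$ lies on $\Gamma(b,y)$. This path contains $(b,y^F)$, and $y^F<y'$, so $x=b$. Hence $x_n\to b$. For large $n$ we have $x_n>a$, and (R2) gives $\mu_i[x_n,b_n]\ge\delta$. Every left neighborhood of $b$ contains infinitely many disjoint intervals of this kind, so it has infinite measure.

Therefore $\varphi$ satisfies (R1)--(R3) for an equipped ladder. By Proposition~\ref{prop}, it is the associated ladder rule.
\end{proof}

\begin{remark}
The axioms are independent. Smallest-first rules violate only continuity. The Talmud rule violates only composition down. The rule that is proportional for two agents and CEA for more violates only consistency.

The freedom on steps with two active agents cannot be reduced, by Proposition~\ref{prop}. In particular, every continuous two-agent rule satisfying composition down occurs: give that pair priority over everyone else. Fixed-population rules satisfying composition down are described by the monotone trees of \citet[Theorem~6.1]{Thomson19}.
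\end{remark}

Two special cases deserve mention. The first says that a floor is the only way to depart from equal sacrifice.

\begin{corollary}
A continuous and consistent rule satisfying composition down is an equal-sacrifice rule if and only if it guarantees no nontrivial floor.
\end{corollary}

\begin{proof}
If only the trivial floors are guaranteed, the ladder has one step, in which all agents are active. Conversely, under equal sacrifice all positive states are tied. By Lemma~\ref{floor}(a), a guaranteed floor with $F_j\ne\R_+$ then has $F_i=\{0\}$ for all $i\ne j$, and hence $F_j=\{0\}$ as well.
\end{proof}

The second covers populations made up of types, such as household sizes. Call two agents \emph{equals} if they receive the same award whenever they have the same claim.

\begin{corollary}
Suppose that under $\varphi$ each agent has at least two equals besides herself. Then $\varphi$ satisfies continuity, consistency, and composition down if and only if it is a ladder rule whose floors have no holes and whose steps all carry sacrifice measures.
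\end{corollary}

\begin{proof}
If $i$ and $j$ are equals and $F$ is guaranteed, then $c_i^F=c_j^F$ whenever $c_i=c_j$. So $F_i=F_j$. Now (L1) excludes holes, and every step has at least three active agents. The converse is Proposition~\ref{prop}.
\end{proof}

When all agents are equals, (R2) at equal claims shows that their measures coincide, and we recover the generalized equal-sacrifice rules of \citet{CMT}.

We turn to homogeneous rules. Continuity is not assumed in the next result.

\begin{theorem}\label{th2}
Let there be at least three potential agents. A rule satisfies homogeneity, consistency, and composition down if and only if it is a priority composition in which
\begin{itemize}
\item[(a)] each class of three or more agents uses a weighted power rule, a weighted CEA rule, or a weighted smallest-first rule, and
\item[(b)] each class of two agents uses a homogeneous rule satisfying composition down.
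\end{itemize}
\end{theorem}

\begin{proof}
Weighted power rules and weighted CEA rules are ladder rules. They are homogeneous; for power rules, scaling by $s$ multiplies every sacrifice by $s^p$. Under a smallest-first rule, the ranking of the agents with positive claims is unchanged by scaling, by removing agents, and by descending the award path. So these rules also satisfy the three axioms. The path of a priority composition runs through the paths of its classes in a fixed order, which preserves each axiom.

Conversely, let $\varphi$ satisfy the axioms. We consider only positive states. The relation $\succ$ is invariant under a common scaling.

\medskip\noindent\textit{Step 1: Priority classes.}
Call $i$ \emph{junior} to $j$ if $(i,x)\succ(j,y)$ for all $x,y>0$. Let $i,j,k$ be distinct, and suppose that $i$ is not junior to $k$ and $k$ is not junior to $j$. After scaling, there are states with $(j,y)\succeq(k,z)\succeq(i,x)$, so $i$ is not junior to $j$. Being junior is therefore a strict weak order, and it partitions $\A$ into ordered classes. If $i$ is junior to $j$, then $(0,y)\in\Gamma(x,y)$. Hence $\varphi$ is the priority composition of its restrictions to the classes.

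From now on we restrict $\varphi$ to a class of at least three agents. Put
\[
S_{ij}=\{x>0:(i,x)\succ(j,1)\},
\]
so that $(i,x)\succ(j,y)$ if and only if $x\in yS_{ij}$. The set $S_{ij}$ is a proper subset of $(0,\infty)$ and contains a left neighborhood of each of its points. Call it \emph{periodic} if $rS_{ij}=S_{ij}$ for some $r\ne1$. If it is nonempty and periodic, finitely many of its dilates $yS_{ij}$ cover $(0,\infty)$. In that case the dilates cannot be nested.

\medskip\noindent\textit{Step 2: The dilates of each $S_{ij}$ are nested.}
Otherwise there is a strict circuit
\[
(i,x)\succ(j,y)\succeq(i,x')\succ(j,y')\succeq(i,x),\qquad x\ne x'.
\]
Let $k$ be a third agent. By Lemma~\ref{circuit}, each state of $k$ is cut either before all states of this circuit or after all of them. So $S_{ik}$ is invariant under multiplication by $x/x'$. It is nonempty, since otherwise $k$ would be junior to $i$. Its dilates are therefore not nested, and there is a strict circuit on $i$ and $k$. Scale that circuit to pass through $(i,x)$ and join the two. This contradicts Lemma~\ref{circuit}.

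It follows that a periodic $S_{ij}$ is empty. It also follows that a nonempty $S=S_{ij}$ is an upper or a lower half-line of $(0,\infty)$. Indeed, there are $s_n\downarrow1$ such that either $s_nS\subseteq S$ for all $n$, or $s_n^{-1}S\subseteq S$ for all $n$. Let $(x-\varepsilon,x]\subseteq S$. In the first case, every $y>x$ lies in $s_n^m(x-\varepsilon,x]$ for some $n$ and some $m\ge0$, hence in $S$. In the second case, the same argument with $s_n^{-m}$ applies to every $y<x$.

\medskip\noindent\textit{Step 3: Some pair is tied at two different ratios.}
Suppose $(i,x)$ and $(i,x')$ are both tied with $(j,1)$, where $x\ne x'$. For any third agent $k$, transitivity makes $S_{ik}$ and $S_{ki}$ periodic, hence empty. So $i$ and $k$ are tied at all ratios, and by symmetry so are $j$ and $k$. Repeating the argument with these pairs shows that all states are tied.

Lemma~\ref{measure} and Proposition~\ref{prop} now show that $\varphi$ is an equal-sacrifice rule. For positive amounts $a\le b$ and $a'\le b'$,
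\[
(a,a')\in\Gamma(b,b')\iff u_i(b)-u_i(a)=u_j(b')-u_j(a').
\]
By homogeneity, this equality is preserved when the four amounts are multiplied by $s>0$. Matching two intervals of $i$ with one interval of $j$, we see that equal and sufficiently small increments of $u_i$ correspond to equal increments of $x\mapsto u_i(sx)$. The continuous function $v\mapsto u_i(su_i^{-1}(v))$ thus satisfies Jensen's equation locally, so it is affine. By the displayed equality, its slope $\alpha(s)>0$ is the same for all agents. Normalizing $u_i(1)=0$, we have
\[
u_i(sx)=\alpha(s)u_i(x)+u_i(s).
\]
The function $\alpha$ is continuous and multiplicative, so $\alpha(s)=s^p$. If $p=0$, then $u_i(x)=w_i\log x$. If $p\ne0$, exchanging $s$ and $x$ gives $u_i(x)(s^p-1)=u_i(s)(x^p-1)$, so $u_i(x)=w_i(x^p-1)/p$. In both cases $w_i>0$, and $\varphi$ is a weighted power rule.

\medskip\noindent\textit{Step 4: Each pair is tied at no more than one ratio.}
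By Step~2, the ratios $x/y$ at which $i$ is cut first and those at which $j$ is cut first then form opposite half-lines with a common endpoint $\theta_{ij}=1/\theta_{ji}$. So there is a sign $\sigma_{ij}=\sigma_{ji}$ such that $(i,x)\succ(j,y)$ when $\sigma_{ij}\log\big(x/(\theta_{ij}y)\big)$ is positive, and $(j,y)\succ(i,x)$ when it is negative.

For three agents $i,j,k$, the three logarithms taken in cyclic order can be any real numbers with sum $-\log(\theta_{ij}\theta_{jk}\theta_{ki})$. Unless the three signs agree and this sum is zero, we can choose them to produce a cycle of $\succ$. Hence there is a common sign $\sigma$, and $\theta_{ij}=w_i/w_j$ for some positive weights.

If $\sigma=1$, Lemma~\ref{floor}(a) shows that $\varphi$ guarantees $([0,\lambda w_i])_i$ for every $\lambda\ge0$. So $\varphi$ is weighted CEA.

If $\sigma=-1$, order the agents by applying $\succeq$ to the states $(i,w_i)$. By Lemma~\ref{paths}(b), it suffices to show that $\varphi$ agrees on pairs with the corresponding smallest-first rule. If $(i,x)\succ(j,y)$, then $(i,x')\succ(j,y)$ for all $0<x'\le x$, so $i$ is cut to zero first.

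If the two states are tied, then $(x,y)$ lies on the ray through $(w_i,w_j)$, and all positive points of this ray are ties. Suppose $\Gamma(x,y)$ has a point off the ray, and let $v$ be the lowest point of the path that is on the ray and above that point. The points $(x',y')$ of the path just below $v$ lie on one side of the ray, say $0<x'/w_i<y'/w_j$. For each of them $(0,y')$ is on the path, and in the limit so is $(0,v_j)$. This contradicts the tie at $v$. So tied agents are cut in proportion to their weights, as required.
\end{proof}

The rules that \citet{Moulin00} obtains for classes of three or more agents appear in Theorem~\ref{th2} as weighted CEA, the case $p=1$, and the case $p=0$ with equal weights.

\section{Dual Analysis}

The \emph{dual} of a rule divides the deficit as the rule divides the estate:
\[
\varphi^d(c,e)=c-\varphi(c,|c|-e).
\]
The counterpart of composition down concerns an estate that grows.

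\medskip
\noindent\textbf{Composition Up.} If $e\le e'\le|c|$, then $\varphi(c,e')=\varphi(c,e)+\varphi\big(c-\varphi(c,e),e'-e\big)$.
\medskip

Substitution in the definitions shows that $\varphi$ satisfies composition up if and only if $\varphi^d$ satisfies composition down. It also shows that duality preserves continuity, consistency, and homogeneity. Since $(\varphi^d)^d=\varphi$, Theorems~\ref{th1} and~\ref{th2} give the following.

\begin{corollary}
Let there be at least three potential agents.
\begin{itemize}
\item[(a)] A rule satisfies continuity, consistency, and composition up if and only if it is the dual of a ladder rule.
\item[(b)] A rule satisfies homogeneity, consistency, and composition up if and only if it is the dual of a rule listed in Theorem~\ref{th2}.
\end{itemize}
\end{corollary}

In the dual reading, a floor is a schedule of deductibles: agent $i$ loses at least $c_i^F$ whenever the deficit is at least $|c^F|$. Weighted CEA becomes weighted constrained equal losses, and a smallest-first rule becomes one that pays the smallest weighted claim first.

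\section{Conclusion}

The P--CEA rules combine a guaranteed floor with equal sacrifice above it. Theorem~\ref{th1} shows that, among continuous rules, consistency and composition down impose this architecture. A designer may choose the floors, stack as many as she likes, and give each agent her own scale of sacrifice on each step. Further freedom arises only on steps shared by exactly two agents. Under homogeneity, Theorem~\ref{th2} reduces the choices in each class of three or more agents to three explicit families, with no continuity assumption.

We have not classified the rules that are neither continuous nor homogeneous. Lemmas~\ref{circuit} and~\ref{floor}(a) still apply to them, but several agents may then have holes in the same floor, and our proofs of (T4) are no longer available. Describing these rules remains open.

\begin{thebibliography}{99}

\bibitem[Bandyopadhyay et~al.(2026)]{BEKM}
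Bandyopadhyay, A., S. Ertemel, R. Kumar, and S. Mukherjee (2026). Integrating proportionality and egalitarianism in claims problems. arXiv:2605.26948.

\bibitem[Chambers(2006)]{Chambers06}
Chambers, C.~P. (2006). Asymmetric rules for claims problems without homogeneity. \emph{Games and Economic Behavior} 54, 241--260.

\bibitem[Chambers and Moreno-Ternero(2017)]{CMT}
Chambers, C.~P., and J.~D. Moreno-Ternero (2017). Taxation and poverty. \emph{Social Choice and Welfare} 48, 153--175.

\bibitem[Mart\'{\i}nez(2009)]{Martinez}
Mart\'{\i}nez, R. (2009). Strong composition down: Characterizations of new and classical bankruptcy rules. M\'alaga Economic Theory Research Center, Working Paper 2009-4.

\bibitem[Mostert and Shields(1957)]{MS}
Mostert, P.~S., and A.~L. Shields (1957). On the structure of semigroups on a compact manifold with boundary. \emph{Annals of Mathematics} 65, 117--143.

\bibitem[Moulin(1999)]{Moulin99}
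Moulin, H. (1999). Rationing a commodity along fixed paths. \emph{Journal of Economic Theory} 84, 41--72.

\bibitem[Moulin(2000)]{Moulin00}
Moulin, H. (2000). Priority rules and other asymmetric rationing methods. \emph{Econometrica} 68, 643--684.

\bibitem[Naumova(2002)]{Naumova}
Naumova, N.~I. (2002). Nonsymmetric equal sacrifice solutions for claim problem. \emph{Mathematical Social Sciences} 43, 1--18.

\bibitem[O'Neill(1982)]{ONeill}
O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences} 2, 345--371.

\bibitem[Schlegel(2026)]{Schlegel}
Schlegel, C. (2026). Bi-compositional division rules. arXiv:2609.01489.

\bibitem[Stovall(2014)]{Stovall14}
Stovall, J.~E. (2014). Collective rationality and monotone path division rules. \emph{Journal of Economic Theory} 154, 1--24.

\bibitem[Stovall(2020)]{Stovall20}
Stovall, J.~E. (2020). Equal sacrifice taxation. \emph{Games and Economic Behavior} 121, 55--75.

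\bibitem[Thomson(2019)]{Thomson19}
Thomson, W. (2019). \emph{How to Divide When There Isn't Enough}. Cambridge University Press.

\bibitem[Young(1987)]{Young87}
Young, H.~P. (1987). On dividing an amount according to individual claims or liabilities. \emph{Mathematics of Operations Research} 12, 398--414.

\bibitem[Young(1988)]{Young88}
Young, H.~P. (1988). Distributive justice in taxation. \emph{Journal of Economic Theory} 44, 321--335.

\end{thebibliography}

\end{document}
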